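\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts,algorithm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}{Remark}
\newcommand{\proof}{\paragraph*{Proof}}
\newcommand{\carre}{\hfill$\Box$}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PR}{\mathcal{P}(\mathcal{R})}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{The Price of Determinism in Online Network Resource Reservation with Long-Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what randomization is worth in online resource reservation. An administrator reserves resources at $N$ servers before seeing the job requests, and must keep the average cost of transferred and blocked jobs within a budget. Randomized policies can do so while matching the reservation cost of the best fixed distribution that respects the budget on every window of $K$ slots. By what factor must the budget grow for a deterministic policy to do the same? We give a formula for this factor, exact as $K$ grows, and a policy that attains it. We then determine its worst case when all resource units have the same price. It is exactly $1+H_N$ for isolated servers, where $H_N$ is the harmonic number. It lies between $N$ and $4N$ when transfer costs form a metric. It is $2^N$, up to a factor $O(\sqrt N)$, for general convex costs. The metric bound rests on a rounding theorem that we prove with work functions from the $k$-server problem. Finally, we show that the largest additive loss on a metric network is, within a constant factor, the weight of its minimum spanning tree plus the cost of blocking one job.
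\end{abstract}

\section{Introduction}

In online optimization, decisions are taken before the data that determine their cost are known. They are judged by their regret against a benchmark chosen in hindsight. When there are finitely many actions, the usual approach is to draw the action at random, since a deterministic rule can incur linear regret \cite{CL}. Long-term constraints add a second difficulty: a benchmark that is feasible only on average over the whole horizon is in general unattainable \cite{MTY}. This motivated the $K$-benchmark of \cite{cold}, which must be feasible on every window of $K$ slots, and later benchmarks based on spending patterns \cite{Brav}.

Sid-Ali et al.\ \cite{src,rev} apply these ideas to a network in which resources are reserved in advance and overflowing jobs can be transferred between servers. Their saddle-point algorithm draws a new random reservation in every slot. In \cite{src} it is compared numerically with three deterministic heuristics. That comparison leaves open whether a better deterministic policy could do equally well. The classical impossibility result does not settle the matter, because the reservation cost is known and the benchmark restricts the requests.

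We answer this question by computing the \emph{price of determinism}: the factor by which a deterministic no-regret policy must exceed the budget. We first reduce it to a static optimization problem. We then show that, under convex costs, its worst case is logarithmic, linear or exponential in the number of servers, depending on how the servers are coupled. We know of no earlier upper or lower bound on this factor.

The closest earlier result is that of Fotakis, Piliouras and Skoulakis \cite{FPS} on online clustering. They round a fractional placement of $k$ centers deterministically, losing a factor $O(k)$ for every client. Their centers serve any number of clients. Here a resource unit serves one job, so jobs compete, and the rounding must work for exponentially many request vectors at once. Theorem \ref{th-round} achieves this with a factor $2N$, however many units are reserved. Its proof adapts the quasiconvexity and duality lemmas of Koutsoupias and Papadimitriou \cite{KP}; see also \cite{CK}.

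Section \ref{s-model} recalls the model and Section \ref{s-price} defines the price of determinism. Section \ref{s-algo} describes the policy, Section \ref{s-perf} states the results, and Section \ref{s-num} illustrates their size.

\section{Resource reservation with job transfers}
\label{s-model}
There are $N$ servers with capacities $m=(m_1,\ldots,m_N)$. Let $\R=\prod_n\{1,\ldots,m_n\}$ and $M=|\R|$. In slot $t$, the administrator reserves $A^t\in\R$ at cost $C_R(A^t)$ and then receives a request $b^t\in\R$. The request sequence is arbitrary.

Given a reservation $a$ and a request $b$, the combined \emph{transfer and violation cost} $C(a,b)$ is the minimum of
\begin{equation}
\sum_{i\ne j}f^T_{ij}(\delta_{ij})+\sum_i f^V_i\Big((b_i-a_i)^+-\sum_{j\ne i}\delta_{ij}\Big)
\label{transfer}
\end{equation}
over nonnegative integers $\delta_{ij}$ such that
\begin{align*}
\sum_{j\ne i}\delta_{ij}\le (b_i-a_i)^+,\qquad \sum_{i\ne j}\delta_{ij}\le (a_j-b_j)^+ .
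\end{align*}
This is the formulation of \cite{rev}, in which a spare unit hosts at most one job. The functions $f^T_{ij}$ and $f^V_i$ are nonnegative and vanish at $0$. Hence $C(a,\one)=0$ and $C(m,b)=0$, where $\one=(1,\ldots,1)$. Let $\Theta$ be such that $C_R$ and $C$ take values in $[0,\Theta]$.

For $P,q$ in the set $\PR$ of distributions on $\R$, write
\begin{align*}
C_R(P)=\sum_a p_aC_R(a),\quad C(P,q)=\sum_{a,b}p_aq_bC(a,b).
\end{align*}
We identify points with point masses, and denote unit vectors by $e$ with a subscript. For $x\in\mathbb{R}_+^N$, let $|x|=\sum_nx_n$.

\section{Online deterministic reservations}
\label{s-price}
Fix a budget $v>0$ and a window $K\le T$. The benchmark $P^K_*$ of \cite{src} minimizes $C_R(P)$ subject to
\begin{align*}
\sum_{s=t}^{t+K-1}C(P,b^s)\le Kv,\qquad 1\le t\le T-K+1 .
\end{align*}
A policy is \emph{deterministic} if $A^t$ is a function of $b^1,\ldots,b^{t-1}$. Its regret and its budget use are
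\begin{align*}
R^K_T&=\sum_{t=1}^T\big(C_R(A^t)-C_R(P^K_*)\big),\\
U_T&=\sum_{t=1}^TC(A^t,b^t).
\end{align*}
For fixed $K$, randomized policies achieve $R^K_T\le o(T)$ and $U_T\le vT+o(T)$ in expectation \cite{cold,rev}.

Suppose that the requests must keep a distribution $P$ feasible. A deterministic policy can be simulated, so they may still be tailored to its current reservation. The most they can cost per slot while $a$ is held is
\begin{align*}
w_P(a)=\max\big\{C(a,q):q\in\PR,\ C(P,q)\le v\big\}.
\end{align*}
The policy, in turn, may divide its time among several reservations. We therefore define the \emph{price of determinism} as
\begin{equation}
\rho=\frac1v\,\sup_{P\in\PR}\ \min_{\substack{r\in\PR\\ C_R(r)\le C_R(P)}}\ \sum_a r_a\,w_P(a).
\label{rho}
\end{equation}

\begin{rem}
The choice $r=P$ bounds the minimum in (\ref{rho}) by $v$ times the total sensitivity of the functions $C(\cdot,b)$, in the sense of Langberg and Schulman \cite{LS}. The freedom to use reservations outside the support of $P$ is what makes our bounds on $\rho$ independent of the capacities.
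\end{rem}

\section{A time-sharing approach}
\label{s-algo}
Divide time into blocks of $K$ slots, and let $q_j$ be the empirical distribution of the requests in block $j$. The policy records the worst block seen so far for each reservation and solves the empirical version of (\ref{rho}). It follows the resulting proportions with a greedy apportionment rule, as in the chairman assignment problem \cite{Tij}. It needs neither $\rho$ nor $T$. Like the algorithm of \cite{src}, it works with vectors indexed by $\R$. The steps are collected in Algorithm \ref{algo}.

\begin{algorithm}
\caption{Deterministic Time Sharing}
\label{algo}
Set $D_0=0\in\mathbb{R}^{\R}$. Before block $j=1,2,\ldots$:
\begin{itemize}
\item Let $\hat w_j(a)=\max_{i<j}C(a,q_i)$, with $\hat w_1=0$.
\item Let $c_j=\min\{C_R(P):C(P,q_i)\le v\text{ for all }i<j\}$.
\item Choose $r_j\in\PR$ minimizing $\ip{\hat w_j}{r}$ subject to $C_R(r)\le c_j$.
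\item Choose $a_j$ maximizing $D_{j-1}(a)+r_j(a)$, and reserve $a_j$ throughout the block.
\item Set $D_j=D_{j-1}+r_j-e_{a_j}$.
\end{itemize}
\end{algorithm}

\section{Performance analysis}
\label{s-perf}
We first show that $\rho$ is the right quantity, and then evaluate it for three classes of networks. The proofs are in the appendices.

\subsection{The optimal budget factor}
\begin{theo}
For every request sequence and all $T\ge K\ge1$, Algorithm \ref{algo} satisfies
\begin{align*}
R^K_T\le K\Theta(M+1),\qquad U_T\le\rho vT+K\Theta(M+1)^2 .
\end{align*}
\label{th-up}
\end{theo}
\proof See Appendix \ref{a-char}.

\begin{theo}
Fix $K$. Consider any deterministic policies, one for each horizon $T$, whose worst-case regret is at most $o(T)$. Then
\begin{align*}
\liminf_{T\to\infty}\ \max_{b^1,\ldots,b^T}\frac{U_T}{T}\ \ge\ \Big(1-\frac{2M^2\Theta}{Kv}\Big)\rho v .
\end{align*}
\label{th-low}
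\end{theo}
\proof See Appendix \ref{a-char}.

Thus $\rho$ is the smallest budget factor that suffices for every window length.

\begin{rem}
In \cite{src}, regret is also measured against the best single reservation that is feasible on every window. That benchmark requires no randomization. Let $r_j$ be the point mass at the cheapest $a$ with $\hat w_j(a)\le v$. The proof of Theorem \ref{th-up} then applies with $1$ in place of $\rho$.
\end{rem}

For the remaining results, all units have the same price:
\begin{align*}
C_R(a)=|a| .
\end{align*}

\subsection{Isolated servers}
Call a network \emph{isolated} if no transfers are allowed and every $f^V_n$ is convex. Let $H_N=1+\frac12+\cdots+\frac1N$.

\begin{theo}
The supremum of $\rho$ over isolated networks with $N$ servers, and over all budgets, equals $1+H_N$. It is approached with $f^V_n(z)=z$ and $m_n=3$.
\label{th-iso}
\end{theo}
\proof See Appendix \ref{a-iso}.

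\subsection{Metric transfer costs}
Call a network \emph{metric} if $f^V_n(z)=uz$ with $u>0$, and $f^T_{ij}(\delta)=d_{ij}\delta$ for a metric $d$ on the servers. For real vectors, define $C$ by allowing real $\delta_{ij}$ in (\ref{transfer}). The next result is our main tool. It provides one integer reservation that competes with a fractional one on all requests simultaneously.

\begin{theo}
Consider a metric network and $x\in\prod_n[1,m_n]$. Let $k$ be an integer such that $\omega:=1-\big|k-|x|\big|>0$. Then there is $a\in\R$ with $|a|=k$ and
\begin{align*}
\omega\,C(a,b)\le 2N\,C(x,b)\qquad\text{for all }b\in\R .
\end{align*}
In particular, if $|x|$ is an integer, the loss is at most $2N$.
\label{th-round}
\end{theo}
\proof See Appendix \ref{a-round}.

\begin{theo}
Every metric network has $\rho\le4N$. Conversely, let $d$ be any metric on $N\ge2$ servers, and suppose that all $m_n\ge2$. If $u\ge2N\max_{i,j}d_{ij}$ and $v\le\min_{i\ne j}d_{ij}/N$, then $\rho\ge N$.
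\label{th-met}
\end{theo}
\proof See Appendix \ref{a-met}.

So, for small budgets and expensive blocking, the price has order $N$ on every metric. The geometry appears instead in the additive loss $\rho v-v$.

\begin{theo}
Fix $d$ and $u$, and let $L$ be the weight of a minimum spanning tree for the distances $\min\{d_{ij},u\}$. Then
\begin{align*}
\frac{L+u}{8}\ \le\ \sup_{m,v}\,(\rho v-v)\ \le\ L+\frac u2 .
\end{align*}
\label{th-mst}
\end{theo}
\proof See Appendix \ref{a-mst}.

\subsection{General convex costs}
Call a network \emph{convex} if every $C(\cdot,b)$ is the restriction to $\R$ of a convex function. This class contains the previous two.

\begin{theo}
Every convex network has $\rho\le2^N$. For every $N\ge4$, there are a convex network and a budget with
\begin{align*}
\rho\ \ge\ \frac12\binom{N-2}{\lfloor N/2\rfloor-1}=\Omega\Big(\frac{2^N}{\sqrt N}\Big).
\end{align*}
On this network, deterministic no-regret policies need the displayed factor for every $K$, including $K=1$.
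\label{th-cvx}
\end{theo}
\proof See Appendix \ref{a-cvx}.

\section{Numerical illustration}
\label{s-num}
Table \ref{tab} evaluates the bounds; no simulation is involved. The network behind its last column has two hubs, each of which can send one job per slot to each other server free of charge. For $N=20$, a fixed distribution blocks on average at most one job in $48{,}620$ slots on the request sequences constructed in the proof. A deterministic policy that reserves no more on average pays for at least one job in two slots. This applies to every deterministic rule, including the three tested in \cite{src}.

\begin{table}[ht]
\centering
\caption{Worst-case price of determinism}
\label{tab}
\begin{tabular}{c|c|c|c}
$N$ & Isolated & Metric & Convex (lower bound)\\ \hline
10 & 3.93 & 10 to 40 & 35\\
20 & 4.60 & 20 to 80 & 24,310\\
30 & 4.99 & 30 to 120 & 20,058,300
\end{tabular}
\end{table}

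\section{Conclusion}
We characterized the budget that a deterministic reservation policy needs in order to match the randomized $K$-benchmark. Coupling the servers raises the worst-case price from logarithmic to linear, and limits on free link capacity make it exponential. On metric networks, however, the price is close to $1$ or smaller once the budget is large compared with $L+u$. We have not determined the constant between $N$ and $4N$, nor closed the gap of order $\sqrt N$ in the convex case. It also remains open whether the metric bound extends to unequal unit prices, and whether it can be attained in polynomial time.

\appendix

\subsection{Technical results}
We use two bounds on $w_P$ throughout. First,
\begin{equation}
C(a,\cdot)\le\theta\,C(P,\cdot)\ \text{ on }\R\quad\Longrightarrow\quad w_P(a)\le\theta v .
\label{w-up}
\end{equation}
Second, mixing a request $b$ with the costless request $\one$ gives
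\begin{equation}
w_P(a)\ge\frac{v\,C(a,b)}{\max\{v,C(P,b)\}} .
\label{w-low}
\end{equation}

\begin{lem}
Let $r_1,r_2,\ldots\in\PR$ be arbitrary, and define $a_j$ and $D_j$ as in Algorithm \ref{algo}. Then every entry of $D_{j-1}+r_j$ is at most $M$. Moreover, $|\ip{f}{D_j}|\le M\Theta$ for every $f:\R\to[0,\Theta]$.
\label{l-app}
\end{lem}
\proof The entries of $D_{j-1}+r_j$ sum to $1$, so the largest is positive. By induction, all entries of $D_j$ exceed $-1$. The same holds for $D_{j-1}+r_j$, which gives the first claim. Since $D_j$ sums to zero, its positive and negative parts each have mass at most $M$, which gives the second.
\carre

For a metric network, let
\begin{align*}
\Lip=\{\phi\in\mathbb{R}^N:\phi_i-\phi_j\le d_{ij}\text{ for all }i,j\}.
\end{align*}
This set is closed under coordinatewise maximum $\vee$ and minimum $\wedge$. Put $\mathcal F=\Lip\cap[0,u]^N$. Problem (\ref{transfer}) is now a transportation problem, so its relaxation is exact for integer data. We need the following form of Kantorovich--Rubinstein duality.

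\begin{lem}
On a metric network, for real vectors $a,b$,
\begin{equation}
C(a,b)=\max_{\phi\in\mathcal F}\ip{\phi}{b-a}.
\label{dual}
\end{equation}
\end{lem}
\proof The dual linear program maximizes
\begin{align*}
\sum_i\alpha_i(b_i-a_i)^+-\sum_j\beta_j(a_j-b_j)^+
\end{align*}
subject to $\alpha_i\le u$, $\beta_j\ge0$ and $\alpha_i-\beta_j\le d_{ij}$. Here $i$ ranges over overloaded servers and $j$ over servers with spare units. Every $\phi\in\mathcal F$ gives a feasible pair. Conversely, given a feasible pair, put $\phi_n=\min\{u,\min_j(\beta_j+d_{nj})\}$. Then $\phi\in\mathcal F$, $\phi_i\ge\alpha_i$ and $\phi_j\le\beta_j$.
\carre

In particular, $C(\cdot,b)$ is convex, and $C(a,b)\le C(a,x)+C(x,b)$. Finally, we use two standard facts about network flows \cite{AMO}.
\begin{itemize}
\item[(F1)] A signed integer circulation is a sum of unit flows around simple cycles, each agreeing with it in sign on every arc that it uses.
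\item[(F2)] A real circulation is a convex combination of integer circulations, each of which rounds every arc value up or down.
\end{itemize}

\subsection{Proofs of Theorems \ref{th-up} and \ref{th-low}}
\label{a-char}
\emph{Upper bound.} Let $J=\lfloor T/K\rfloor$. The distribution $P^K_*$ is feasible on every complete block, so $C_R(r_j)\le c_j\le C_R(P^K_*)$ for $j\le J$. Charging $K\Theta$ for the incomplete block, we get
\begin{align*}
R^K_T\le-K\ip{C_R}{D_J}+K\Theta\le K\Theta(M+1).
\end{align*}

If $P_j$ attains $c_j$, then $\hat w_j\le w_{P_j}$. Hence $\ip{\hat w_j}{r_j}\le\rho v$ by (\ref{rho}). Block $j$ uses at most $K\hat w_{j+1}(a_j)$ of the budget. Substituting $e_{a_j}=r_j+D_{j-1}-D_j$ and summing by parts,
\begin{align*}
\sum_{j\le J}\hat w_{j+1}(a_j)
&=\sum_{j\le J}\ip{\hat w_j}{r_j}-\ip{\hat w_{J+1}}{D_J}\\
&\quad+\sum_{j\le J}\ip{\hat w_{j+1}-\hat w_j}{D_{j-1}+r_j}.
\end{align*}
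Each of the $M$ entries of $\hat w_j$ is nondecreasing in $j$ and lies in $[0,\Theta]$. By Lemma \ref{l-app}, the right side is at most $J\rho v+M\Theta+M^2\Theta$. Multiply by $K$ and add $K\Theta$ for the incomplete block.
\carre

\emph{Lower bound.} Let $\varepsilon=2M^2\Theta/(Kv)$; we may assume $\varepsilon<1$. Fix $P$. For each $a$, let $q^a$ attain $w_P(a)$, and put $\tilde q^a=(1-\varepsilon)q^a+\varepsilon e_{\one}$. Apply Lemma \ref{l-app} with every $r_j$ equal to $\tilde q^a$. This gives an infinite list of requests on which any $l$ consecutive values of any $f:\R\to[0,\Theta]$ sum to within $2M\Theta$ of $l\ip{f}{\tilde q^a}$.

Whenever the policy is about to reserve $a$, let $b^t$ be the next unused request on the list for $a$. Since the policy is deterministic, this defines a fixed request sequence. Each window consists of at most $M$ interleaved runs of consecutive list entries. Its total cost under $P$ is therefore at most
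\begin{align*}
K(1-\varepsilon)v+2M^2\Theta=Kv .
\end{align*}
Thus $C_R(P^K_*)\le C_R(P)$. The empirical distribution $r^T$ of the reservations then satisfies
\begin{align*}
C_R(r^T)&\le C_R(P)+o(1),\\
U_T/T&\ge(1-\varepsilon)\ip{w_P}{r^T}-2M^2\Theta/T .
\end{align*}
Every limit point of $r^T$ is feasible for the minimum in (\ref{rho}). Taking the supremum over $P$ finishes the proof.
\carre

\subsection{Proof of Theorem \ref{th-iso}}
\label{a-iso}
\emph{Upper bound.} Let $P$ have mean $x$, and put $\varepsilon_n=\lceil x_n\rceil-x_n$ and $s=\sum_{n=1}^N\varepsilon_n$. Order the servers so that $\varepsilon_1\ge\cdots\ge\varepsilon_N$, let $l$ be the number of positive terms, and set $\varepsilon_0=1$. For $0\le k\le l$, define
\begin{align*}
a^k=\lceil x\rceil-e_1-\cdots-e_k\in\R,\qquad |a^k|=|x|+s-k .
\end{align*}

Fix $b$. The function $F_n(y)=f^V_n((b_n-y)^+)$ is nonnegative, nonincreasing and convex. Jensen's inequality for its piecewise linear interpolation gives
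\begin{align*}
\mathbb E_PF_n(A_n)\ge(1-\varepsilon_n)F_n(\lceil x_n\rceil)+\varepsilon_nF_n(\lceil x_n\rceil-1).
\end{align*}
The right side is at least $F_n(\lceil x_n\rceil)$, and also at least $\varepsilon_nF_n(\lceil x_n\rceil-1)$. Hence $C(P,b)\ge\varepsilon_kC(a^k,b)$, and $w_P(a^k)\le v/\varepsilon_k$ by (\ref{w-up}).

Let $g$ be the lower convex envelope of $k\mapsto1/\varepsilon_k$ on $[0,l]$. Any law of $k$ with mean $s$ gives a feasible $r$ in (\ref{rho}), so it suffices to show $g(s)\le1+H_N$. We may assume $g(s)>1$, in which case $0<s<l$. Since $g(0)=1$, a supporting line at $s$ has the form $k\mapsto1+\lambda(k-\tau)$ with $\lambda>0$ and $0\le\tau<s$. Therefore
\begin{align*}
s=\sum_{k=1}^N\varepsilon_k\le S(\tau):=\sum_{k=1}^N\frac1{1+\lambda(k-\tau)^+}.
\end{align*}
At each integer $\tau\in[0,N]$ we have $S(\tau)\le\tau+H_N/\lambda$. The function $S$ is convex between consecutive integers, so this holds on all of $[0,N]$. Thus $g(s)=1+\lambda(s-\tau)\le1+H_N$.

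\emph{Lower bound.} Take $f^V_n(z)=z$, $m_n=3$, $0<\varepsilon<1$ and $v=\varepsilon/N$. Under $P$, let $A_n$ equal $1$ with probability $\varepsilon/n$ and $2$ otherwise. For $a\in\R$, put $h=2N-|a|$. We claim that
\begin{equation}
w_P(a)/v\ge(1-\varepsilon)(1+h/\varepsilon).
\label{iso-low}
\end{equation}
\begin{itemize}
\item If $h\ge1$, some server $n\ge h$ has $a_n=1$. Then (\ref{w-low}) with $b=\one+e_n$ gives $w_P(a)/v\ge h/\varepsilon$, which implies (\ref{iso-low}).
\item If $h=0$, then (\ref{w-low}) with $b=m$ gives $w_P(a)/v\ge N/(N+\varepsilon H_N)\ge1-\varepsilon$.
\item If $h\le-1$, the right side of (\ref{iso-low}) is negative.
\end{itemize}
Under any feasible $r$ in (\ref{rho}), the mean of $h$ is at least $\varepsilon H_N$. Hence $\rho\ge(1-\varepsilon)(1+H_N)$. Let $\varepsilon\to0$.
\carre

\subsection{Proof of Theorem \ref{th-round}}
\label{a-round}
Suppose the theorem fails. Since $\R$ is finite, there is $\varepsilon>0$ such that every $a\in\R$ with $|a|=k$ has a request $b(a)$ with
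\begin{equation}
\omega\,C(a,b(a))\ge2N\,C(x,b(a))+\varepsilon .
\label{bad}
\end{equation}
We feed these requests to an auxiliary problem in which the resource units move, and derive incompatible bounds on its optimal cost.

\emph{Step 1: the auxiliary problem.} For vectors $Y,Y'$ with equal sums, let $\|Y-Y'\|$ be the least cost of transporting $Y$ to $Y'$ under $d$. It is a norm of $Y-Y'$, and it is at least $\ip{\psi}{Y-Y'}$ for every $\psi\in\Lip$.

Given $b^1,\ldots,b^t$, a \emph{schedule} is a sequence $Y^0,\ldots,Y^t$ in $\prod_n[1,m_n]$ with a common sum. Its cost is
\begin{align*}
\sum_{s=1}^t\Big(\|Y^s-Y^{s-1}\|+u\sum_n(b^s_n-Y^s_n)^+\Big).
\end{align*}
For $\phi\in\mathbb{R}^N$, let $G_t(\phi)$ be the minimum of this cost plus $\ip{\phi}{Y^t}$ over integer schedules of sum $k$.

A schedule is a flow from a source to a sink through layers $1,\ldots,t$, each a copy of the servers. Arcs within a layer have unit costs $d_{ij}$. The arc from server $n$ in layer $s$ to server $n$ in layer $s+1$ carries $Y^s_n$. Here layer $0$ is contracted to the source and layer $t+1$ to the sink. All arc bounds are integers, and all arc costs are convex and linear between consecutive integers.

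\emph{Step 2: supermodularity.} We show that
\begin{equation}
G_t(\phi)+G_t(\phi')\le G_t(\phi\vee\phi')+G_t(\phi\wedge\phi').
\label{super}
\end{equation}
This is a form of the substitutes property of parallel arcs \cite{GP}. Let $F$ and $F'$ be optimal integer flows for $\phi\vee\phi'$ and $\phi\wedge\phi'$, with final vectors $Y$ and $Y'$. Decompose $F'-F$ by (F1). A simple cycle visits the sink at most once, so it changes the final vector by $0$ or by some $e_i-e_j$. In the second case, assign it to $\phi$ if $\phi_i\le\phi'_i$, and to $\phi'$ otherwise. Assign the other cycles arbitrarily.

Let $F_1$ and $F_2$ be $F$ plus the cycles assigned to $\phi$ and to $\phi'$, respectively, with final vectors $Y_1$ and $Y_2$. On each arc, $F_1$ and $F_2$ lie between $F$ and $F'$, and $F_1+F_2=F+F'$. They are therefore feasible, and by convexity their total arc cost is at most that of $F$ and $F'$. A cycle of type $e_i-e_j$ adds at most $(\phi\wedge\phi')_i-(\phi\wedge\phi')_j$ to the terminal term of the flow that receives it. Hence
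\begin{align*}
\ip{\phi}{Y_1}+\ip{\phi'}{Y_2}
&\le\ip{\phi+\phi'}{Y}+\ip{\phi\wedge\phi'}{Y'-Y}\\
&=\ip{\phi\vee\phi'}{Y}+\ip{\phi\wedge\phi'}{Y'},
\end{align*}
which proves (\ref{super}).

\emph{Step 3: the effect of one request.} Write $b=b^{t+1}$. Let $\psi\in\Lip$ and $0\le\gamma-\psi\le u$ coordinatewise. Step $t+1$ of any schedule costs at least
\begin{align*}
\ip{\psi}{Y^t-Y^{t+1}}+\ip{\gamma-\psi}{b-Y^{t+1}}.
\end{align*}
Adding $\ip{\gamma}{Y^{t+1}}$ cancels $Y^{t+1}$, so
\begin{equation}
G_{t+1}(\gamma)\ge G_t(\psi)+\ip{\gamma-\psi}{b}.
\label{step}
\end{equation}

\emph{Step 4: a potential with $N$ terms.} Let $d^n=(d_{n1},\ldots,d_{nN})$, and define
\begin{align*}
\Phi_t=\sum_{n=1}^NG_t(-d^n)\ \le\ N\,G_t(0).
\end{align*}
Let $a^t$ be the final vector of a schedule attaining $G_t(0)$. We claim that, whatever the next request $b$,
\begin{equation}
\Phi_{t+1}-\Phi_t\ge C(a^t,b).
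\label{pot}
\end{equation}

Let $\phi\in\mathcal F$ attain $C(a^t,b)$ in (\ref{dual}), and put $\gamma^n=\phi_n\one-d^n\in\Lip$. Then $\gamma^n\le\phi$, with equality in coordinate $n$. Set $\psi^0=0$ and $\psi^n=\psi^{n-1}\vee\gamma^n$, so that $\psi^N=\phi$. The function $\Gamma(\psi)=G_t(\psi)-\ip{\psi}{b}$ also satisfies (\ref{super}). Therefore
\begin{align*}
\Gamma(\psi^{n-1})-\Gamma(\psi^n)&\le\Gamma(\psi^{n-1}\wedge\gamma^n)-\Gamma(\gamma^n)\\
&\le G_{t+1}(\gamma^n)-G_t(\gamma^n)\\
&=G_{t+1}(-d^n)-G_t(-d^n).
\end{align*}
The second line is (\ref{step}), which applies because $\psi^{n-1}\ge0$ and $\gamma^n\le u$. The third holds because adding $\phi_n\one$ to the argument adds $k\phi_n$ to both $G_t$ and $G_{t+1}$. Summing over $n$ gives
\begin{align*}
\Phi_{t+1}-\Phi_t\ge G_t(0)-G_t(\phi)+\ip{\phi}{b}.
\end{align*}
Since $G_t(\phi)\le G_t(0)+\ip{\phi}{a^t}$, this proves (\ref{pot}).

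\emph{Step 5: a cheap schedule.} For each $s$, take an optimal fractional transfer $\delta$ for $(x,b^s)$. Obtain $Y^s$ from $x$ by moving $\delta_{ij}$ resource units from $j$ to $i$, for all $i,j$. Each coordinate of $Y^s$ lies between those of $x$ and $b^s$, and
\begin{align*}
\|Y^s-x\|+u\sum_n(b^s_n-Y^s_n)^+\le C(x,b^s).
\end{align*}
Put $Y^0=x$. Since $\|Y^s-Y^{s-1}\|\le\|Y^s-x\|+\|Y^{s-1}-x\|$, this schedule costs at most $2\sum_sC(x,b^s)$.

Close the corresponding flow with an arc from the sink to the source, carrying $|x|$, and apply (F2). The resulting integer flows are feasible and have the same average cost. Those of value $k$ have total weight $\omega$. All costs are nonnegative, so
\begin{equation}
\omega\,G_t(0)\le2\sum_{s=1}^tC(x,b^s).
\label{cheap}
\end{equation}

\emph{Step 6: contradiction.} Choose $b^{t+1}=b(a^t)$ for $t=0,1,\ldots$. By (\ref{pot}), (\ref{bad}) and (\ref{cheap}),
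\begin{align*}
\omega(\Phi_t-\Phi_0)&\ge2N\sum_{s=1}^tC(x,b^s)+\varepsilon t\\
&\ge\omega N\,G_t(0)+\varepsilon t\ \ge\ \omega\Phi_t+\varepsilon t .
\end{align*}
This is impossible for large $t$.
\carre

\subsection{Proof of Theorem \ref{th-met}}
\label{a-met}
\emph{Upper bound.} Let $P$ have mean $x$. By convexity, $C(x,b)\le C(P,b)$. There are at most two integers $k$ with $\omega_k=1-\big|k-|x|\big|>0$, and they satisfy $\sum_k\omega_k=1$ and $\sum_kk\omega_k=|x|$. Give weight $\omega_k$ to the reservation that Theorem \ref{th-round} provides for $k$. This mixture is feasible in (\ref{rho}), and by (\ref{w-up}) each of its terms contributes at most $2Nv$.

\emph{Lower bound.} The construction follows the classical one for paging \cite{ST}. Let $P$ be uniform on $m-e_1,\ldots,m-e_N$. For $a\in\R$, put $h=|m|-|a|$. We claim that $w_P(a)\ge Nvh$, which is trivial if $h=0$.

If $h=1$, say $a=m-e_n$, request $m_n$ at server $n$ and $1$ elsewhere. Then $C(a,b)=\min_{j\ne n}d_{nj}$ and $C(P,b)=C(a,b)/N\ge v$. The claim follows from (\ref{w-low}).

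If $h\ge2$, request $b=m-e_1$, and let $\bar d=\max_{i,j}d_{ij}$. At least $h-1$ jobs are blocked, so $C(a,b)\ge uh/2\ge N\bar dh$. Since $\max\{v,C(P,b)\}\le\bar d$, the claim again follows from (\ref{w-low}).

Under any feasible $r$, the mean of $h$ is at least $1$. Hence $\rho\ge N$.
\carre

\subsection{Proof of Theorem \ref{th-mst}}
\label{a-mst}
Replacing $d$ by the metric $\min\{d,u\}$ leaves $\mathcal F$, and hence $C$, unchanged. We therefore assume $d\le u$.

\emph{Upper bound.} Number the servers along a depth-first traversal of the tree, so that $\sum_{n<N}d_{n,n+1}\le2L$. Let $P$ have mean $x$, and put $X_n=x_1+\cdots+x_n$ and $X_0=0$. We use systematic sampling \cite{Mad}. For $\zeta$ uniform on $[0,1)$, let
\begin{align*}
Z_n&=\lfloor X_n+\zeta\rfloor-\lfloor X_{n-1}+\zeta\rfloor,\\
E_n&=X_n-\lfloor X_n+\zeta\rfloor .
\end{align*}
Then $Z\in\R$, $\mathbb EZ=x$ and $\mathbb E|E_n|\le1/2$. Summation by parts in (\ref{dual}) gives
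\begin{align*}
C(Z,x)\le\sum_{n<N}d_{n,n+1}|E_n|+u|E_N| .
\end{align*}
Moreover, $C(Z,b)\le C(Z,x)+C(P,b)$, so $w_P(Z)\le v+C(Z,x)$. Taking $r$ to be the law of $Z$ yields $\rho v\le v+L+u/2$.

\emph{Lower bound.} Define $\nu(z)=\max_{\phi\in\mathcal F}\ip{\phi-\frac u2\one}{z}$. We first find a point far from all integer points, using moats as in \cite{GW}. Let $\mathcal S_s$ be the set of connected components of the graph whose edges are the pairs with $d_{ij}\le s$. By Kruskal's algorithm, $\int_0^u|\mathcal S_s|\,ds=L+u$. Write $z(S)=\sum_{n\in S}z_n$. The vector
\begin{align*}
\phi=\frac u2\one+\frac12\int_0^u\sum_{S\in\mathcal S_s}\operatorname{sgn}(z(S))\,\one_S\,ds
\end{align*}
belongs to $\mathcal F$, because $i$ and $j$ share a component once $s\ge d_{ij}$. Thus $\nu(z)\ge\frac12\int_0^u\sum_{S\in\mathcal S_s}|z(S)|\,ds$. For $\xi$ uniform on $[0,1]^N$, each $\xi(S)$ has mean distance $1/4$ from $\mathbb Z$. Hence some $\xi\in[0,1]^N$ satisfies
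\begin{equation}
\nu(\xi-y)\ge(L+u)/8\qquad\text{for all }y\in\mathbb Z^N .
\label{hole}
\end{equation}

The normal cone at each vertex $\phi$ of $\mathcal F$ has nonempty interior. We may therefore choose $z^\phi\in\mathbb Z^N$ such that $\phi$ maximizes $\ip{\cdot}{z^\phi-y}$ over $\mathcal F$ for every $y\in[0,1]^N$. Fix $v>\max_\phi\ip{\phi}{z^\phi-\xi}$.

For a large integer $\mu$, let $m=2\mu\one$, $x=\mu\one+\xi$ and $b^\phi=\mu\one+z^\phi\in\R$. Let $P$ have mean $x$ and support in $\mu\one+\{0,1\}^N$. Then $C(P,b^\phi)=\ip{\phi}{b^\phi-x}<v$, while $\varepsilon:=v/C(P,m)$ tends to $0$ as $\mu\to\infty$.

Given $a$, put $\Delta=|x|-|a|$, and choose a vertex $\phi$ attaining $\nu(x-a)$. By (\ref{dual}),
\begin{align*}
C(a,b^\phi)-C(P,b^\phi)&\ge\nu(x-a)+u\Delta/2,\\
C(a,m)-C(P,m)&=u\Delta .
\end{align*}
There is a mixture $q$ of $b^\phi$ and $m$ with $C(P,q)=v$, and it gives weight at most $\varepsilon$ to $m$. Also, $u|\Delta|/2\le\nu(x-a)$, since $0$ and $u\one$ belong to $\mathcal F$. Consequently,
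\begin{align*}
w_P(a)\ge v+(1-2\varepsilon)\,\nu(x-a)+u\Delta/2 .
\end{align*}
Under any feasible $r$, the mean of $\Delta$ is nonnegative. Apply (\ref{hole}) and let $\mu\to\infty$.
\carre

\subsection{Proof of Theorem \ref{th-cvx}}
\label{a-cvx}
\emph{Upper bound.} We use the parity argument of Eisenbrand and Shmonin \cite{ES}. Given $P$, consider the distributions $r$ with $C_R(r)\le C_R(P)$ and $C(r,b)\le C(P,b)$ for all $b$. They form a nonempty compact set. Choose one minimizing $\sum_ar_a\sum_na_n^2$.

Suppose that two distinct points of its support agree modulo $2$. Moving equal mass from both to their midpoint preserves the constraints, by convexity, and decreases the objective. So the support has at most $2^N$ points. Each satisfies $r_aC(a,\cdot)\le C(P,\cdot)$, whence $r_aw_P(a)\le v$ by (\ref{w-up}). Thus $\rho\le2^N$.

\emph{The network.} Take $l=N-2$ leaves of capacity $3$ and two hubs of capacity $l+1$. Let $f^V_n(z)=z$. Let $f^T_{ij}(\delta)=(\delta-1)^+$ when $i$ is a hub and $j$ is a leaf, and $f^T_{ij}(\delta)=\delta$ otherwise. A paid transfer costs as much as blocking, so only the free transfers matter.

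To check convexity, consider the maximum flow problem in which jobs are served locally or through hub-to-leaf links of capacity one. Take an integer optimum that serves as many jobs locally as possible. If a leaf hosted a hub job while blocking one of its own, we could swap the two. If a hub sent a job away while having a spare unit, we could bring it back. So this optimum serves local jobs first, as (\ref{transfer}) requires. Hence $C(a,b)$ equals $|b|$ minus the maximum flow, which is a convex function of $a$.

\emph{Lower bound.} Let $k=\lfloor l/2\rfloor$ and $v=1/\binom lk$. Under $P$, reserve $1$ at each hub, $2$ on a uniformly random set $S'$ of $k$ leaves, and $3$ on the other leaves.

Fix $a\in\R$. Let $S$ be the set of leaves with $a_n\le2$, and let $z$ be the number of leaves with $a_n=1$. Let $1+h$ be the smaller of the two hub reservations. The integer $\Delta=|a|-C_R(P)$ satisfies
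\begin{equation}
\Delta\ge2h+k-|S|-z .
\label{excess}
\end{equation}
For $0\le j\le|S|$, let $b^{(j)}\in\R$ request $2$ on $S$, request $1+l-|S|+j$ at a hub with the smaller reservation, and request $1$ elsewhere. Every leaf outside $S$ can take exactly one free transfer, both under $a$ and under $P$. Therefore
\begin{align*}
C(a,b^{(j)})&=z+(j-h)^+,\\
C(P,b^{(j)})&=\mathbb E\,(j-|S\setminus S'|)^+ .
\end{align*}

First take $j=(|S|-k)^+$. The cost under $P$ is zero. By (\ref{excess}), the cost under $a$ is the integer
\begin{align*}
y=z+(|S|-k-h)^+\ \ge\ h-\Delta .
\end{align*}
Suppose that $\Delta\le0$ and $y=0$. Then $h=\Delta=z=0$ and $|S|\le k$, so $|S|=k$ by (\ref{excess}). In this case take $j=1$ instead. The cost under $a$ is then $1$, and the cost under $P$ is $\Pr(S'=S)=v$.

Thus, whenever $\Delta\le0$, some request costs at most $v$ under $P$ and at least $\max\{1,-\Delta\}$ under $a$. When $\Delta\ge1$, use the request $\one$. In all cases we have a request $b(a)$ with
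\begin{equation}
C(P,b(a))\le v,\qquad C(a,b(a))\ge(1-\Delta)/2 .
\label{final}
\end{equation}
Under any feasible $r$, the mean of $\Delta$ is nonpositive. Hence $\rho\ge1/(2v)$.

Finally, given a deterministic policy, set $b^t=b(A^t)$. Then $P$ is feasible in every slot. Summing (\ref{final}) gives $U_T\ge(T-R^K_T)/2$ for every $K$, which proves the last assertion.
\carre

\end{document}
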